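\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Model-free stabilization by linear periodic feedback]{Model-free Stabilization of Analytic Nonlinear Systems by Linear Periodic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fraile, Marchi and Tabuada showed that a linear controller with fast sampling stabilizes unknown single-input single-output feedback linearizable systems, and asked how far this extends. We prove that there is one family of \emph{linear} periodic output feedback controllers, indexed by the sampling time, that semiglobally and exponentially stabilizes every real-analytic plant which (i) is semiglobally exponentially stabilizable by state feedback, (ii) has a controllable linearization, and (iii) has a known list of zero-input output derivatives as global coordinates. The plant may be multivariable, non-affine in the input and non-minimum phase. No model, gain sign, prior data or external excitation is used, and the overshoot and decay bounds do not depend on the sampling time. For compact, finitely parameterized, uniformly detectable families of analytic plants, (ii) and (iii) can be dropped: a common linear periodic stabilizer exists on each ball if and only if every member is stabilizable. These are existence results for noise-free measurements, and they do not estimate the required sampling rate.
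\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}
Fliess and Join~\cite{FJ09,FJ13} proposed to control unknown nonlinear plants with linear tools, and asked whether this could trivialize nonlinear control. Fraile, Marchi and Tabuada~\cite{FMT} gave a rigorous result of this kind. For a plant $y^{(n)}=\alpha+\beta u$, with $\alpha$ and $\beta>0$ unknown functions of the state, a linear controller with a small adaptation gain and fast sampling reproduces the feedback linearizing input. They left open the identification of the largest class of systems to which this result, or a suitable generalization, applies.

Their controller generates a nonlinear function of the state without performing any nonlinear operation, because the plant evaluates $\alpha$ and $\beta$ for it. We ask what else a plant can be made to compute for a linear controller. The answer turns out to include the identification of the plant and the design of its own stabilizer.

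\subsection{Contribution}
Theorem~\ref{Thm:Universal} provides a single family of linear periodic controllers, whose only tuning parameter is the sampling time. Consider an analytic plant with a controllable linearization, for which a known list of output derivatives, taken with zero input, gives global coordinates. The last condition holds for the plants of~\cite{FMT} and whenever the state is measured. If such a plant can be semiglobally exponentially stabilized by state feedback \emph{with} knowledge of the model, then our linear controllers stabilize it \emph{without} that knowledge. Feedback linearizability, relative degree, minimum phase and the sign of the gain play no role.

Theorem~\ref{Thm:Family} treats compact, finitely parameterized families of analytic plants under a detectability assumption. It shows that one linear periodic controller stabilizes the family on any given ball exactly when each member is stabilizable. The parameters may enter nonlinearly and need not be identifiable. Within this setting, neither the nonlinearity nor the uncertainty of the plant ever forces the controller to be nonlinear. Proposition~\ref{Prop:LTI} shows that it can force the controller to be time-varying.

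The results have limitations. They need analyticity, whereas~\cite{FMT} only needs smoothness. They rest on approximation and compactness arguments, and give no bound on the sampling rate, the gains or the period. They say what linear feedback can achieve and are not a design procedure.

\subsection{Related work}
Periodic compensators for the simultaneous stabilization of linear plants go back to~\cite{KPT}. The closest earlier work is that of Miller~\cite{Miller} and Luo and Miller~\cite{LM}, on compact sets of \emph{linear} plants. Their controllers split each period into an estimation phase and a control phase, and probe the plant with measured signals so as to multiply them by its unknown parameters. We borrow both ideas. Using a physical system as the nonlinear part of a computation with linear readouts is also the theme of morphological computation~\cite{Hauser}.

Universal stabilization of linear plants by nonlinear controllers is due to M{\aa}rtensson~\cite{Martensson}. For compact sets of discrete-time linear plants, time-invariant controllers must in general be nonlinear~\cite{SHW}. For unknown nonlinear plants, extended high-gain observers~\cite{FK} require a normal form with stable zero dynamics, and data-driven feedback linearization~\cite{DGPT} requires a dictionary of functions. The separation principles of~\cite{TP,ABGSS} cover general plants, but use the model and yield nonlinear controllers. We know of no earlier result giving linear controllers for general stabilizable nonlinear plants.

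Our local description of a plant is Fliess' generating series~\cite{Fliess}. That short experiments determine analytic input-output maps is known, see~\cite{SW08}. The approximation argument is Nachbin's localization principle~\cite{Nachbin}, and our way of patching control laws follows the pattern of Uspenskij's selection theorem~\cite{Uspenskij}.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $L_Xh$ for the Lie derivative of $h$ along $X$. Inputs are measurable and locally bounded, and suprema of inputs are essential suprema. Continuity of a family of inputs refers to the $L^1$ norm on bounded intervals. By Gronwall's inequality, solutions depend continuously on uniformly bounded inputs in this sense. Constants denoted by $C$, with or without indices, are at least $1$.

\section{Models}
The plants have the form
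\begin{equation}\label{Plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\R^n,\ u\in\R^m,\ y\in\R^l,
\end{equation}
with $f$ and $h$ real analytic, $f(0,0)=0$ and $h(0)=0$. We put $f_v=f(\cdot,v)$. The goal is the estimate
\begin{equation}\label{Decay}
|x(t)|+|u(t)|\le Ce^{-t/C}|x(0)|,\qquad t\ge0 .
\end{equation}
We use the following assumptions.
\begin{itemize}
\item[(S)] For every $R$ there are a constant $C$ and a continuous map $\mu$ from $B_R$ to inputs such that the solution from each $x_0\in B_R$ under $\mu(x_0)$ satisfies~\eqref{Decay}.
\item[(C)] The linearization $(A,B)$ of~\eqref{Plant} at the origin is controllable.
\item[(O)] For a given list of positive integers $\nu=(\nu_1,\dots,\nu_l)$ with sum $n$, the map $\Psi=(L_{f_0}^ih_j)_{1\le j\le l,\ 0\le i<\nu_j}$ is a diffeomorphism of $\R^n$.
\end{itemize}
Assumption (S) holds if a locally Lipschitz state feedback vanishing at the origin makes the origin globally asymptotically and locally exponentially stable. It is necessary for semiglobal exponential stabilization by any controller whose input depends continuously on the initial state.

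A \emph{parameterized family} consists of maps $f(x,u,p)$ and $h(x,p)$, analytic on $\R^n\times\R^m\times\R^q$ and vanishing at $(x,u)=0$, and of a compact set $P\subset\R^q$ of parameters. For a fixed integer $j\ge0$ put $H=(h,L_{f_0}h,\dots,L_{f_0}^jh)$ and $w(t)=|u(t)|+|H(x(t))|$. The family is \emph{detectable} if the following holds for some $j$.
\begin{itemize}
\item[(D)] For every $M$ there is a $C$ such that, for all $p\in P$, every solution with $|x(0)|\le M$ and $w\le M$ on $[0,t]$ satisfies $|x(t)|\le Ce^{-t/C}|x(0)|+C\sup_{[0,t]}w$.
\end{itemize}
This is a semiglobal exponential form of input/output-to-state stability~\cite{SW97} for the output $H$. For a single plant, (O) implies (D).

A \emph{block} consists of instants $0=t_0<\dots<t_K$ and matrices $\Gamma_{ki}$. It generates the input
\[
u(t)=\sum_{i<k}\Gamma_{ki}\,y(t_i),\qquad t_k\le t<t_{k+1},
\]
and its duration is $t_K$. A \emph{readout} is a linear function of the samples $y(t_i)$, $i<K$. Blocks can be concatenated, with later inputs using earlier readouts. A \emph{linear periodic controller} with sampling time $T$ repeats forever one block whose instants are multiples of $T$. It keeps no memory from one period to the next.

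For $\rho\neq0$ we define the scaled plant
\[
f^\rho(x,u)=f(\rho x,\rho u)/\rho,\qquad h^\rho(x)=h(\rho x)/\rho .
\]
It extends analytically to $\rho=0$, where it is the linearization. Since blocks are linear, the closed-loop signals of $(f,h)$ started at $\rho\omega$ are $\rho$ times those of $(f^\rho,h^\rho)$ started at $\omega$.

\section{Approximate models}
For $r\ge0$ and $v=(v_1,\dots,v_r)\in\R^{mr}$ let
\[
\ell_r(x;v)=L_{f_{v_1}}\cdots L_{f_{v_r}}h(x).
\]
The \emph{coefficients} of the plant at $x$ are the Taylor coefficients at $v=0$ of the components of all the $\ell_r$. The \emph{order} $|c|$ of a coefficient $c$ is its degree in $v$. Thus the coefficients of order zero are the components of the $L_{f_0}^rh(x)$.

\begin{lemma}\label{Lem:Analytic}
Consider plants that are analytic on products of open balls about the origin.
\begin{enumerate}
\item[(a)] If two plants have the same coefficients at their initial states and receive the same input, they have the same coefficients at their current states, as long as both solutions exist.
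\item[(b)] If all coefficients of order at least two vanish at the initial state, they vanish along every solution. Moreover, for step inputs with fixed durations, the final value of $H$ has zero second derivative with respect to the step values wherever the solution exists.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the values $v_1,\dots,v_r$ for times $t_1,\dots,t_r\ge0$, and let $Y(t,v)$ be the final output. It is analytic near every $(t,v)$ for which the solution exists. Such a point can be joined to $(0,0)$ through points of the same kind, by shrinking $t_r,\dots,t_1$ in turn and then $v$. The Taylor coefficients of $Y$ at $(0,0)$ of degree $k$ in $v$ are fixed linear combinations of coefficients of order $k$. By the identity theorem, the two plants in (a) have the same $Y$, and $\partial_v^2Y=0$ in (b). The assertions follow by appending further steps and differentiating with respect to their durations and values at zero. General inputs are limits of step inputs.
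\end{proof}

A \emph{compact family} is a compact metric space $\Theta$ whose points are smooth plants with an initial state. We require the initial state and all derivatives of $f$ and $h$ to be jointly continuous in $(\theta,x,u)$. Coefficients are evaluated at the initial state, so they are continuous functions on $\Theta$. The next lemma replaces the least-squares differentiator of~\cite{FMT}.

\begin{lemma}\label{Lem:Word}
For every $r\ge1$ there are indices $j_0,\dots,j_{K-1}\in\{1,\dots,r\}$ and numbers $b_0,\dots,b_K$ with the following property. If the inputs $v_{j_0},\dots,v_{j_{K-1}}$ are held in turn, each for a time $\tau$, then
\[
\tau^{-r}\sum_{k=0}^Kb_k\,y(k\tau)=\ell_r(x(0);v)+O(\tau),
\]
uniformly over any compact family and bounded set of $v$.
\end{lemma}
\begin{proof}
Work in the free associative algebra on $X_1,\dots,X_r$ modulo monomials of degree greater than $r$. The finite products of the elements $e^{X_j}$ span a subalgebra. It contains $X_j=\log e^{X_j}$, so it is the whole algebra.

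Given a sequence of indices, put $E_k=e^{X_{j_0}}\cdots e^{X_{j_{k-1}}}$. Since $E_K$ is invertible, its products with finite products of the $e^{X_j}$ also span the algebra. So if $E_0,\dots,E_K$ do not span it, the sequence can be extended to enlarge their span. The dimension is finite, and we eventually obtain $\sum b_kE_k=X_1\cdots X_r$. By Taylor's theorem, $y(k\tau)$ is obtained, up to $O(\tau^{r+1})$, by substituting $\tau L_{f_{v_j}}$ for $X_j$ in $E_k$ and applying the result to $h$ at $x(0)$.
\end{proof}

\section{A linear design methodology}
In each period the controller first probes the plant for a very short time. The resulting readouts approximate the inputs for the rest of the period, which are then played back. Linearity restricts the functions of $\theta$ that can be obtained in this way, and we now name the restrictions.

We call $\theta'$ a \emph{$\lambda$-copy} of $\theta$, where $\lambda\ne0$, if $c(\theta')=\lambda^{1-|c|}c(\theta)$ for every coefficient $c$. These are the coefficients of the plant $\theta$ with its state, input and output multiplied by $\lambda$. For analytic plants, Lemma~\ref{Lem:Analytic}(a) shows that $\theta'$ then responds to $\lambda u$ with $\lambda$ times the response of $\theta$ to $u$. A linear controller cannot detect this scaling. A function $s$ is \emph{homogeneous} if $s(\theta')=\lambda s(\theta)$ whenever $\theta'$ is a $\lambda$-copy of $\theta$.

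Let $\cZ\subset\Theta$ be the set where all coefficients of order zero vanish. There the controller sees nothing. Let $\cN\subset\Theta$ be the set where all coefficients of order at least two vanish. There the plant cannot multiply signals. We denote by $\cW\subset C(\cN)$ the closed linear span of the products of one coefficient of order zero with any number of coefficients of order one.

The next two sections show that these are the only restrictions. The Appendix constructs stabilizing inputs that respect them.

\section{Estimation}
Fix a compact family $\Theta$. A function $s\in C(\Theta)$ is \emph{computable} if for every $\varepsilon>0$ there is a block of duration at most $\varepsilon$, with a readout $\hat s$, such that $|u|\le\varepsilon$ and $|\hat s-s(\theta)|\le\varepsilon$ for all $\theta$. Let $\cV$ be the set of computable functions.

\begin{proposition}\label{Prop:Product}
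The set $\cV$ is a closed linear subspace of $C(\Theta)$. If $c$ is a coefficient of order $k\ge0$ and $s_1,\dots,s_k\in\cV$, then $c\,s_1\cdots s_k\in\cV$.
\end{proposition}
\begin{proof}
Closedness is immediate. The signals of a fixed block depend continuously on $\theta$, on the state at which it starts, and on any numbers supplied to it. A block of short duration with $|u|\le1$ barely moves the state. By compactness, a fixed block can therefore be preceded by a sufficiently short and accurate one with an arbitrarily small effect on its readout. Choosing blocks from last to first, we can compute finitely many functions in one block. In particular, $\cV$ is a subspace.

By polarization it remains to treat $c\,s^k$ with $s\in\cV$. If $c$ belongs to $\ell_0=h$, one sample suffices. Otherwise $c\,s^k$ is a Taylor coefficient at $a=0$ of a component of $a\mapsto\ell_r(x(0);s(\theta)a)$, $a\in\R^{mr}$. Finite differences approximate it, uniformly on $\Theta$, by a linear combination of values of this function at points $a$ with $|a|\max|s|<\varepsilon$. To obtain one such value to any accuracy, choose $\tau$ small in Lemma~\ref{Lem:Word}. Precede that experiment by a block with a readout $\hat s$ close enough to $s$, and use $v=\hat sa$. All inputs are linear in earlier samples.
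\end{proof}

The \emph{invariants} are the products $c\,e_1\cdots e_{|c|-1}$, where $|c|\ge1$ and the $e_i$ are coefficients of order zero. They take the same value on all copies of a point.

\begin{lemma}\label{Lem:Invariants}
If $\theta\notin\cN\cup\cZ$ and all invariants agree at $\theta$ and $\theta'$, then $\theta'$ is a copy of $\theta$.
\end{lemma}
\begin{proof}
Choose coefficients $e$ of order zero and $c_*$ of order $k\ge2$ that do not vanish at $\theta$. The invariant $c_*e^{k-1}$ shows that $\lambda=e(\theta')/e(\theta)$ is not zero. For $|c|\ge1$, the invariant $c\,e^{|c|-1}$ gives $c(\theta')=\lambda^{1-|c|}c(\theta)$. For $|c|=0$, the invariant $c_*e^{k-2}c$ then gives $c(\theta')=\lambda c(\theta)$.
\end{proof}

\begin{proposition}\label{Prop:Density}
If $s\in C(\Theta)$ is homogeneous, vanishes on $\cZ$ and satisfies $s|_{\cN}\in\cW$, then $s$ is computable.
\end{proposition}
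\begin{proof}
Let $\mathcal A$ be the closed algebra generated by the constants and the invariants. Proposition~\ref{Prop:Product} gives $\mathcal A\cV\subset\cV$. Identify the points of $\Theta$ at which all invariants agree. By the Stone--Weierstrass theorem, $\mathcal A$ is the algebra of continuous functions on this compact quotient.

Fix $\varepsilon>0$ and a class $E$. If $E$ contains a point outside $\cN\cup\cZ$, then Lemma~\ref{Lem:Invariants} and homogeneity show that $s$ is a constant multiple of a coefficient of order zero on $E$. Otherwise $E\subset\cN\cup\cZ$. The products spanning $\cW$ belong to $\cV$ and vanish on $\cZ$, so a linear combination of them approximates $s$ on $E$. In both cases some $s_E\in\cV$ satisfies $|s-s_E|<\varepsilon$ on $E$, and hence on a neighborhood of $E$ in the quotient. A finite partition of unity in $\mathcal A$ combines the $s_E$ into an element of $\cV$ within $\varepsilon$ of $s$.
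\end{proof}

\section{Controller design}
A \emph{plan} on $[0,L]$ is a continuous, uniformly bounded map $\kappa$ from $\Theta$ to inputs, under which all solutions $x_\kappa$ exist on $[0,L]$. It is \emph{admissible} if, for every interval $I\subset[0,L]$, the components of $\theta\mapsto\int_I\kappa(\theta)\,dt$ satisfy the hypotheses of Proposition~\ref{Prop:Density}.

\begin{proposition}\label{Prop:Play}
Let $\kappa$ be an admissible plan and $\varepsilon>0$. For every sufficiently small $T$ there is a block with rational gains, instants that are multiples of $T$, and duration in $[L-\varepsilon,L]$, such that for all $\theta$ and throughout the block
\[
|x(t)-x_\kappa(t)|\le\varepsilon,\qquad |u(t)|\le\varepsilon+\sup_{|t'-t|\le\varepsilon}|\kappa(\theta)(t')| .
\]
\end{proposition}
\begin{proof}
The set $\kappa(\Theta)$ is compact in $L^1$. Replacing $\kappa$ by its averages over a fine partition therefore changes it arbitrarily little in $L^1$, uniformly in $\theta$. These finitely many averages are computable. Compute them during a short initial interval and apply the readouts for the remaining time. This gives both inequalities with $\varepsilon/2$ in place of $\varepsilon$. The signals depend continuously on the finitely many gains and instants, uniformly in $\theta$. We may thus perturb the gains to rational ones and round the instants down to multiples of $T$.
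\end{proof}

\section{Main results}
The proofs of the two theorems are in the Appendix.

\subsection{Unknown plants}
\begin{theorem}\label{Thm:Universal}
Fix $m$ and $\nu$. There is a family of linear periodic controllers $\mathcal C_T$, one for each sampling time $T>0$ and depending only on $m$, $\nu$ and $T$, with the following property. For every analytic plant~\eqref{Plant} satisfying \textup{(S)}, \textup{(C)} and \textup{(O)}, and every compact set $\mathcal S\subset\R^n$, there are $T^*>0$ and $C$ such that, for all $T\in(0,T^*]$ and $x(0)\in\mathcal S$, the solution under $\mathcal C_T$ satisfies~\eqref{Decay}.
\end{theorem}

Since $C$ does not depend on $T$, neither the state nor the input peaks as sampling becomes faster. The probing inputs are linear in the measurements and decay with them.

\begin{remark}
The analytic plants $y^{(n)}=\alpha+\beta u$ of~\cite{FMT} with $\alpha(0)=0$ satisfy the hypotheses with $\nu=(n)$, for either sign of $\beta$. An unknown value of $\alpha(0)$ is handled by placing an integrator at the input and taking $\nu=(n+1)$. A covered plant with unstable zero dynamics is
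\[
\dot z_1=z_2-u,\qquad \dot z_2=-z_1^3+u,\qquad y=z_1 .
\]
It satisfies (S) because $z_1+z_2$ is a global linearizing output, a fact that the controller does not need to know.
\end{remark}

\subsection{Parameterized plants}
\begin{theorem}\label{Thm:Family}
For a parameterized analytic family satisfying \textup{(D)}, the following are equivalent.
\begin{enumerate}
\item[(a)] Each plant $p\in P$ satisfies \textup{(S)}.
\item[(b)] For every $R$ there are $T^*>0$ and $C$ such that, for each $T\in(0,T^*]$, one linear periodic controller with sampling time $T$ and rational gains ensures~\eqref{Decay} for all $p\in P$ and $x(0)\in B_R$.
\end{enumerate}
\end{theorem}

Time variation cannot be dispensed with, even for a known scalar plant.

\begin{proposition}\label{Prop:LTI}
The plant $\dot x=-x+x^3(u-x^2)^2$, $y=x$, satisfies \textup{(S)} and \textup{(D)}. No linear time-invariant controller $u(kT)=\sum_{i\le k}K_{k-i}\,y(iT)$, with any $T>0$ and the input held between samples, keeps $x$ and $u$ bounded for both $x(0)=2$ and $x(0)=-2$.
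\end{proposition}
\begin{proof}
The feedback $u=x^2$ gives (S), and (D) is trivial. Suppose both solutions are bounded. They keep their signs and satisfy $\frac{d}{dt}(e^{-2t}x^{-2})=-2e^{-2t}(u-x^2)^2$. Hence $x^2\ge4e^{-2t}$ and $\int_0^\infty e^{-2t}(u-x^2)^2dt\le1/8$. The Cauchy--Schwarz inequality gives $\int_0^\infty e^{-2t}u\,dt\ge1-1/4>0$. Let $U_\pm$ and $Y_\pm$ be the power series of the sampled inputs and outputs. Time invariance gives $U_+Y_-=U_-Y_+$. At the point $e^{-2T}$, however, $U_+$, $U_-$ and $Y_+$ are positive and $Y_-$ is negative.
\end{proof}

\section{Conclusions}
For analytic plants satisfying (C) and (O), the class that linear model-free controllers stabilize under fast sampling is as large as it could be: it contains every plant satisfying (S). We do not know whether (C) and (O) can be weakened to detectability in Theorem~\ref{Thm:Universal}, as they can in Theorem~\ref{Thm:Family}. The main practical question is quantitative. Our blocks estimate derivatives of high order, and we expect them to be very sensitive to noise. It would be useful to find classes of plants for which coefficients of low order suffice, as they do in~\cite{FMT}.

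\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{Thm:Family}]
Under (b) the closed-loop input depends continuously on the initial state, which gives (a). Assume (a) and fix $R>0$. Let
\[
\Theta=P\times[0,R]\times\{\omega\in\R^n:|\omega|=1\},
\]
where $\theta=(p,\rho,\omega)$ is the plant $p$, scaled by $\rho$ and started at $\omega$. This compact family is analytic in $\theta$, and $\{\rho=0\}\subset\cN$. We look for a block that brings every $\theta$ into $B_{1/2}$.

\smallskip\noindent\textbf{Consequences of the assumptions:}
(D) holds for the scaled plants with uniform constants, by scaling when $\rho>0$ and by passing to the limit when $\rho=0$. So a solution cannot escape while $w$ is bounded, and it tends to zero if $w$ also does. Applying (D) on $[0,t]$ and then on $[t/2,t]$ shows that, for $\theta\in\Theta$ and $0\le\varepsilon\le1$,
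\begin{equation}\label{Fade}
w(s)\le C(e^{-s/C}+\varepsilon)\ \text{ on }[0,t]\quad\Longrightarrow\quad|x(t)|\le C'(e^{-t/C'}+\varepsilon),
\end{equation}
where $C'$ depends only on $C$.

Each linearization is detectable, by (D) at $\rho=0$. It is also stabilizable. Indeed, for a fixed large $t$ and small $\rho$, the input $\mu(\rho\omega)/\rho$ from (S) brings the linearization from the unit vector $\omega$ into $B_{1/2}$ at time $t$. Thus $e^{At}$ is a contraction modulo the controllable subspace.

\smallskip\noindent\textbf{The response on $\cN$:}
let $\theta\in\cN$. It has a solution $(x^*,u^*)$ that tends to zero. Approximating $u^*$, we see that every partition of a bounded interval has a refinement carrying a step input for which the solution exists. Move along a segment from this input to any other step input on the same partition. By Lemma~\ref{Lem:Analytic}(b), $H(x(t))$ is affine along the segment, hence bounded, and by (D) the solution continues to exist. Therefore
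\begin{equation}\label{Affine}
H(x(t))=H_0(t)+\int_0^tG(t,s)u(s)\,ds
\end{equation}
for all step inputs and, by approximation and (D), for all inputs. Here $H_0$ is the response to $u=0$. An affine map has the same derivative everywhere, so $G$ is the impulse response of the variational equation along any solution.

Taking the solution with $u=0$ shows that $H_0$ and $G$ are jointly analytic in time and $\theta$. The Taylor coefficients of $G$ at $t=s=0$ are determined by the sequence $\pi(\theta)$ of coefficients of order one. So $G(t,s)$ is a continuous function of $\pi(\theta)$ on the compact set $\pi(\cN)$. By the Stone--Weierstrass theorem, $\cW$ is closed under multiplication by such functions.

The components of $H_0(t)$ also lie in $\cW$. To see this, integrate $H_0(t)$ against a signed measure on $\cN$ that annihilates $\cW$. The result is analytic in $t\ge0$ and has zero Taylor series at $t=0$, so it vanishes. The Hahn--Banach theorem gives the claim. By induction over the instants, \eqref{Affine} now shows that
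\begin{equation}\label{InW}
\text{the input values generated on $\cN$ by any block belong to $\cW$.}
\end{equation}

\smallskip\noindent\textbf{A block for $\cN\cup\cZ$:}
choose a sampling time so small that all sampled linearizations are stabilizable and detectable. For $\theta_0\in\cN$, let $K$ be a strictly proper discrete-time compensator stabilizing its sampled linearization. Let $\theta\in\cN$ satisfy $\pi(\theta)=\pi(\theta_0)$. The matrices of the variational equation along $(x^*,u^*)$ converge to those of the linearization of $\theta$. Letting $s\to\infty$ in $G(s+t,s)$, we find that the linearizations of $\theta$ and $\theta_0$ have the same transfer function. Hence $K$ stabilizes both.

Apply $K$, started from rest, to $\theta$. By affinity, $H(x)=H(x^*)+\frac{\partial H}{\partial x}(x^*)\xi$, where $\xi$ solves the variational equation with input $u-u^*$ and $\xi(0)=0$. The samples of $\xi$ and the state of $K$ obey a linear recursion whose matrix converges to a Schur matrix and whose forcing tends to zero. So they tend to zero, and then so do $w$ and $x$. The origin of this closed loop is locally exponentially stable. Consequently $K$ gives a bound $w\le Ce^{-t/C}$ uniformly on a neighborhood of $\theta$. By compactness, such a bound holds whenever $\pi(\theta)$ is near $\pi(\theta_0)$.

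Take a finite partition of unity $a_i$ on $\pi(\cN)$ subordinate to these neighborhoods, with compensators $K_i$ generating inputs $u_i(\theta)$. Put $\kappa(\theta)=\sum a_i(\pi(\theta))u_i(\theta)$. By~\eqref{Affine}, this input gives $w\le Ce^{-t/C}$ on all of $\cN$. By~\eqref{InW} its values lie in $\cW$, so they are homogeneous and vanish on $\cN\cap\cZ$. Extend $\kappa$ by zero to $\cZ$, where analyticity gives $w\equiv0$. This is an admissible plan for the compact family $\cN\cup\cZ$, on any horizon. By~\eqref{Fade} and Proposition~\ref{Prop:Play}, there is a block bringing all of $\cN\cup\cZ$ into any prescribed neighborhood of the origin.

\smallskip\noindent\textbf{A neighborhood of $\cN\cup\cZ$:}
let $\Gamma_0$ be a block bringing $\cN\cup\cZ$ into $B_{1/4}$. It brings every $\theta$ with $\rho\le\delta$ into $B_{1/2}$, for some $\delta>0$. Repeating $\Gamma_0$ therefore gives~\eqref{Decay} on $B_\delta$ for all the original plants, and on $B_{\delta/R}$ for all the scaled ones. Let $\Gamma$ consist of a block bringing $\cN\cup\cZ$ into the interior of $B_{\delta/R}$, followed by the repetition of $\Gamma_0$. Then $\Gamma$ gives
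\begin{equation}\label{First}
w(t)\le C_0e^{-t/C_0}
\end{equation}
on a neighborhood of $\cN\cup\cZ$. We also take $C_0\ge|H(\omega)|$ for all $\theta$.

We can now make (S) uniform. Given $M$ and $p_0$, apply the inputs $\mu$ of $p_0$ to a nearby plant $p$. Do so for a fixed time, after which $p_0$ has moved from $B_M$ into $B_{\delta/2}$, and then repeat $\Gamma_0$. During the first part the states of $p$ and $p_0$ differ by $O(|p-p_0|\,|x(0)|)$. A finite cover of $P$ shows that, on each ball, (S) holds with one constant for all $p$. The same is then true for all scaled plants with $0<\rho\le R$.

\smallskip\noindent\textbf{Comparison of nearby plants:}
list the invariants $I_j$ with $|c|\ge2$ and put $a=\sum_j2^{-j}\min\{1,|I_j|\}$. This continuous function vanishes exactly on $\cN\cup\cZ$. Fix $\eta>0$ such that~\eqref{First} holds on $\{a\le2\eta\}$, and let $\Theta_1=\{a\ge\eta\}$.

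The ring of germs of real-analytic functions on a closed cube is Noetherian~\cite{Frisch}. Apply this to the ideal generated by the functions $I(\theta)-I(\bar\theta)$, with $I$ ranging over all invariants. With Lemma~\ref{Lem:Invariants}, it yields finitely many invariants $\iota:\Theta_1\to\R^d$ such that $\iota(\theta)=\iota(\bar\theta)$ only if $\theta$ is a copy of $\bar\theta$. Let $e$ be a finite vector of coefficients of order zero that does not vanish on $\Theta_1$, and define
\[
\sigma=\sigma(\theta,\bar\theta)=\frac{e(\theta)\cdot e(\bar\theta)}{|e(\bar\theta)|^2},\qquad\beta=2\,\frac{\max_{\Theta_1}|e|}{\min_{\Theta_1}|e|}.
\]
If $\theta$ is a $\lambda$-copy of $\bar\theta$, then $\sigma=\lambda$.

Given $M$, $L$ and $\varepsilon>0$, the following holds when $|\iota(\theta)-\iota(\bar\theta)|$ is small enough. We have $1/\beta\le|\sigma|\le\beta$. If $\theta$ receives $u$ and $\bar\theta$ receives $u/\sigma$ on $[0,t]\subset[0,L]$, and one of the two solutions exists with $w\le M$, then both exist and
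\begin{equation}\label{Compare}
\bigl|\,w-|\sigma|\bar w\,\bigr|\le\varepsilon\quad\text{on }[0,t].
\end{equation}
Indeed, by compactness $(\theta,\bar\theta)$ is as close as we wish to a pair of exact copies in $\Theta_1$. For exact copies the statement holds with $\varepsilon=0$, by Lemma~\ref{Lem:Analytic}(a) and (D). Since (D) bounds the states in terms of $M$, Gronwall's inequality passes between each plant and its neighbor, uniformly in the input.

\smallskip\noindent\textbf{The plan:}
take $d+1$ cubical grids in $\R^d$ with side $\Delta$, the $i$th shifted by $i\Delta/(d+1)$ in every coordinate, $i=0,\dots,d$. Each coordinate of a point is closer than $\Delta/(2d+2)$ to the walls of at most one grid. So there are continuous functions $\chi_i:\R^d\to[0,1]$, vanishing on the walls of grid $i$, with $\max_i\chi_i\equiv1$. In each open cube that meets $\iota(\Theta_1)$ choose the image of a reference point $\bar\theta\in\Theta_1$. Let $\varphi:\Theta\to[0,1]$ be a continuous function of $a$, equal to $1$ for $a\le\eta$ and to $0$ for $a\ge2\eta$.

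We define $\kappa(\theta)$ in stages, stopping when time $L$ is reached. First apply $\Gamma$ for a time $\varphi(\theta)L$. Then, for $i=0,\dots,d$, run stage $i$ for a time $\chi_i(\iota(\theta))L$, as follows. Let $\bar\theta$ be the reference point of the cube of grid $i$ containing $\iota(\theta)$, and let $\sigma=\sigma(\theta,\bar\theta)$. Let $\xi$ be the state that $\bar\theta$ reaches under the input applied so far, divided by $\sigma$. Apply $\sigma\bar\mu(\xi)$, where $\bar\mu$ is given by the uniform form of (S) for the plant $\bar\theta$ on a ball $B_{R_i}$. These stages are only reached on $\Theta_1$, and they fill $[0,L]$ because some $\chi_i$ equals $1$.

Assume for the moment that~\eqref{Compare} is available with some $\varepsilon\le1$. We show by induction that
\begin{equation}\label{Induction}
w(t)\le C_i(e^{-t/C_i}+\varepsilon)
\end{equation}
up to the starting time $t_i$ of stage $i$. For $i=0$ this is~\eqref{First}. Given~\eqref{Induction}, the bounds \eqref{Compare} and~\eqref{Fade} yield $|\xi|\le C_i'(e^{-t_i/C_i'}+\varepsilon)$, and we set $R_i=2C_i'$. During stage $i$ we then have $\bar w(t)\le C_i''e^{-(t-t_i)/C_i''}|\xi|$. A second use of~\eqref{Compare} gives~\eqref{Induction} for $i+1$.

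None of these constants depends on $L$, $\varepsilon$ or $\Delta$. Choose $M$ larger than all the resulting bounds on $w$ and $\bar w$. Next choose $L\ge2$ and $\varepsilon$ such that \eqref{Induction} for $i=d+1$, with~\eqref{Fade}, gives $|x|\le1/4$ on $[L-1,L]$. Finally choose $\Delta$ so small that~\eqref{Compare} holds within each cube. This justifies the induction, including the existence of all solutions.

The map $\kappa$ is bounded. It is continuous because the length of a stage tends to zero wherever its reference point changes. If $\theta'$ is a $\lambda$-copy of $\theta$, the two have the same stage lengths and reference points, while $\sigma$ and the input of $\Gamma$ are multiplied by $\lambda$. Inductively they have the same $\xi$, so $\kappa(\theta')=\lambda\kappa(\theta)$. On $\cN\cup\cZ$ only $\Gamma$ is used, so $\kappa$ vanishes on $\cZ$ and~\eqref{InW} applies on $\cN$. Thus $\kappa$ is admissible.

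For all small $T$, Proposition~\ref{Prop:Play} gives a block of duration in $[L-1,L]$ that brings $\Theta$ into $B_{1/2}$, with signals bounded independently of $T$. Undo the scaling with $\rho=|x(0)|$. For all $p$ and $x(0)\in B_R$, the block at least halves $|x|$ and its signals are $O(|x(0)|)$. Repeating it gives~\eqref{Decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Universal}]
We work in the coordinates $z=\Psi(x)$, which are bi-Lipschitz on compact sets. In these coordinates $h$ is a fixed projection and $f$ is in \emph{normal form}: the functions $L_{f_0}^ih_j$, $i<\nu_j$, are the coordinates. This property is closed and is preserved by scaling. It implies that the components of $z$ are coefficients of order zero, and that the Taylor coefficients of $v\mapsto f(z,v)$ are coefficients.

\smallskip\noindent\textbf{Normalized models:}
let $\mathcal M(b,k)$ be the set of analytic maps $f$ on $B_b\times B_b\subset\R^n\times\R^m$ that are in normal form, vanish at the origin, and satisfy $|\partial^\alpha f|\le k^{|\alpha|+1}\alpha!$ for all $\alpha$. It is compact in the $C^\infty$ topology. For each $b$, every plant restricts to an element of some $\mathcal M(b,k)$. We identify a model with its Taylor series at the origin, which embeds these sets as compact subsets of one metric space. We write $f^-$ for $f^\rho$ with $\rho=-1$, and choose the metric invariant under $f\mapsto f^-$.

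Call $f$ \emph{normalized} if $\sum_{|\alpha|\ge2}|\partial^\alpha f(0)|/(\alpha!)^2=1$. The sum is continuous on each $\mathcal M(b,k)$. If $f$ is not linear, exactly one $\rho>0$ makes $f^\rho$ normalized. Since our controllers are linear, it suffices to treat plants that are normalized or linear.

\smallskip\noindent\textbf{A tree of control laws:}
a \emph{node} consists of numbers $R,C,b$ with $b>4CR$, a compact set $F$ of normalized models satisfying (C), and a continuous map $\mu$ from $F\times B_{2R}$ to inputs. We require that $F$ lie in some $\mathcal M(b,k)$, that $F^-=F$, that $\mu(f^-,-z)=-\mu(f,z)$, and that the solution of $f$ from $z$ under $\mu(f,z)$ satisfy~\eqref{Decay} with constant $C$. These solutions and inputs stay in $B_{b/2}\times B_{b/2}$.

There is one \emph{root} for each integer $k\ge1$. It has $b=1$, and $F$ is the set of normalized $f\in\mathcal M(1,k)$ whose controllability matrix has smallest singular value at least $1/k$. Its law $\mu$ is the closed-loop input of $u=K(A,B)z$, where $K(A,B)$ is the linear quadratic regulator gain with unit weights. This gain is continuous on controllable pairs. Suitable $C$ and $R>0$ exist by compactness and Lyapunov's indirect method.

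The \emph{children} of a node are indexed by a block $\Gamma$ with rational gains and instants, and by positive integers $C',k',b'$ with $b'>\max\{b,8CC'R\}$. The child's set $F'$ consists of those $f\in F\cap\mathcal M(b',k')$ for which repeating $\Gamma$ gives~\eqref{Decay}, with constant $C'$, from every point of $B_{4CR}$. This set is compact and symmetric. The child has radius $2R$ and constant $CC'$. To define its law, fix a continuous function $\tau:[0,\infty)\to[0,\infty]$ equal to $\infty$ on $[0,R]$ and to $0$ on $[2R,\infty)$. The input $\mu'(f,z)$ follows $\mu(f,z)$ for a time $\tau(|z|)$ and then repeats $\Gamma$. It is continuous and has the required symmetry, and multiplying the two decay estimates gives~\eqref{Decay}. So the child is a node, and
\begin{equation}\label{Extend}
\mu'=\mu\quad\text{on }F'\times B_R .
\end{equation}

Enumerate the roots, and the children of each node. The tree depends only on $m$ and $\nu$. A normalized plant satisfying the hypotheses belongs to some root. If it belongs to a node, it belongs to one of its children, by Theorem~\ref{Thm:Family} for that single plant with $T$ rational. Always choosing the first such node assigns to the plant an infinite branch, along which the radius doubles at each step.

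\smallskip\noindent\textbf{Pruning:}
for an integer $k\ge2$, keep the finitely many nodes reached by at most $k$ choices, each among the first $k$. For such a node, let $F^{(k)}$ consist of the $f\in F$ that lie in the pruned set of the parent, if there is one, and are at distance at least $1/k$ from the sets of all earlier siblings. Roots count as siblings. The sets $F^{(k)}$ are compact and symmetric, and two of them meet only if one node descends from the other. For each node on the branch of a plant, that plant lies in $F^{(k)}$ for all large $k$, because it has positive distance from each of finitely many compact sets.

Let $\Theta_k$ be the disjoint union, over the retained nodes, of the sets
\[
F^{(k)}\times[0,R]\times\{|\omega|=1\}.
\]
Here $\theta=(f,\rho,\omega)$ is the plant $f^\rho$ started at $\omega$. To obtain globally defined smooth plants, multiply the models of each node, before scaling, by a cutoff equal to $1$ on $B_{3b/4}\times B_{3b/4}$. Define
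\[
\kappa(\theta)=\mu(f,\rho\omega)/\rho\quad\text{on }[0,k].
\]
For small $\rho$, \eqref{Extend} shows that this is the closed-loop input of $f^\rho$ under $u=K(A,B)z$. It therefore extends continuously to $\rho=0$, and $\kappa$ is a plan.

\smallskip\noindent\textbf{The plan is admissible:}
we first observe that two analytic maps $g,g'$ in normal form coincide if they have the same coefficients at the origin and $g$ satisfies (C). Indeed, by (C) the states reached from the origin by small inputs in a short time fill a neighborhood of it. By Lemma~\ref{Lem:Analytic}(a), $g$ and $g'$ have the same coefficients at these states. So $g=g'$ near the origin, and hence on their common domain.

The set $\cZ$ is empty, since $|\omega|=1$. Let $\theta'=(f',\rho',\omega')$ be a $\lambda$-copy of $\theta=(f,\rho,\omega)$. Then $\omega'=\lambda\omega$, so $\lambda=\pm1$. The point $(f^-,\rho,-\omega)$ is a $(-1)$-copy of $\theta$ and has the opposite input, so we may assume $\lambda=1$. Of the two scaled models $f^\rho$ and $(f')^{\rho'}$, take the one with the smaller domain of analyticity. Its solution under its own law, continued for all time, stays in that domain and tends to zero. By Lemma~\ref{Lem:Analytic}(a), the other model has the same solution and the same coefficients along it. In the limit they have the same coefficients at the origin, so $f^\rho=(f')^{\rho'}$.

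If this model is linear, then $\rho=\rho'=0$ and both inputs come from the same regulator. Otherwise normalization gives $\rho=\rho'$ and $f=f'$. The two nodes are then equal, or one descends from the other, and \eqref{Extend} gives $\kappa(\theta)=\kappa(\theta')$. Thus $\kappa$ is homogeneous.

Now let $\theta\in\cN$. Following its solution to the origin and using Lemma~\ref{Lem:Analytic}(b), we find that $f^\rho$ has no nonzero coefficient of order at least two there. It then has the same coefficients at the origin as its linearization, so it is linear. Hence $\cN=\{\rho=0\}$, and on this set
\[
\kappa(\theta)(t)=Ke^{(A+BK)t}\omega,\qquad K=K(A,B).
\]
The entries of the matrices $A^iB$ are coefficients of order one, and by controllability they determine $(A,B)$ continuously. The entries of $\omega$ are coefficients of order zero. By the Stone--Weierstrass theorem, the integrals of $\kappa$ lie in $\cW$.

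\smallskip\noindent\textbf{The controllers:}
apply Proposition~\ref{Prop:Play} to $\Theta_k$ with $L=k$ and $\varepsilon=e^{-k^2}$. It provides a block for every $T\le T_k$, and we may take $T_k$ strictly decreasing to zero. For $T_{k+1}<T\le T_k$, let $\mathcal C_T$ repeat this block. Use $u=0$ if $\Theta_k$ is empty or $T>T_2$.

Given a normalized plant and a compact set, choose a node on its branch whose ball $B_R$ contains the set. Let $C$ be the constant of this node. For large $k$ the plant belongs to $F^{(k)}$, and for $z(0)\in B_R$ the signals of the block remain in the region where the cutoff equals $1$. Throughout the first period, Proposition~\ref{Prop:Play} gives
\[
|z(t)|+|u(t)|\le6Ce^{-t/C}|z(0)| .
\]
The period $L'$ is at least $k-1$, so $6Ce^{-L'/C}\le e^{-L'/(2C)}$ for large $k$. Iterating, we obtain $|z(t)|+|u(t)|\le6Ce^{-t/(2C)}|z(0)|$ for all $t\ge0$ and all small $T$.

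Finally, a linear plant satisfying the hypotheses is the linearization of a normalized model, obtained by adding a suitable multiple of $u_1^2$ to one equation. For large $k$ that model lies in the pruned set of its first root. The same estimate, taken at $\rho=0$, completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABGSS} V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback, arXiv:2401.07587, 2024.
\bibitem{DGPT} C. De Persis, D. Gadginmath, F. Pasqualetti, and P. Tesi, Feedback linearization through the lens of data, arXiv:2308.11229, 2023.
\bibitem{Fliess} M. Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109, 1981.
\bibitem{FJ09} M. Fliess and C. Join, Model-free control and intelligent PID controllers: towards a possible trivialization of nonlinear control?, arXiv:0904.0322, 2009.
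\bibitem{FJ13} M. Fliess and C. Join, Model-free control, \emph{Int. J. Control} 86, 2013.
\bibitem{FMT} L. Fraile, M. Marchi, and P. Tabuada, Data-driven stabilization of SISO feedback linearizable systems, arXiv:2003.14240, 2020.
\bibitem{FK} L. B. Freidovich and H. K. Khalil, Performance recovery of feedback-linearization-based designs, \emph{IEEE Trans. Automat. Control} 53, 2008.
\bibitem{Frisch} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, \emph{Invent. Math.} 4, 1967.
\bibitem{Hauser} H. Hauser, A. J. Ijspeert, R. M. F\"uchslin, R. Pfeifer, and W. Maass, The role of feedback in morphological computation with compliant bodies, \emph{Biol. Cybern.} 106, 2012.
\bibitem{KPT} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Automat. Control} 30, 1985.
\bibitem{LM} L. Luo and D. E. Miller, Near optimal LQR performance for uncertain first order systems, \emph{Proc. MTNS}, 2002.
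\bibitem{Martensson} B. M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.} 6, 1985.
\bibitem{Miller} D. E. Miller, Near optimal LQR performance for a compact set of plants, \emph{IEEE Trans. Automat. Control} 51, 2006.
\bibitem{Nachbin} L. Nachbin, \emph{Elements of Approximation Theory}, Van Nostrand, 1967.
\bibitem{SHW} A. Shakouri, M. Heidema, and H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010, 2026.
\bibitem{SW97} E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, \emph{Systems Control Lett.} 29, 1997.
\bibitem{SW08} E. D. Sontag and Y. Wang, Uniformly universal inputs, in \emph{Analysis and Design of Nonlinear Control Systems}, Springer, 2008.
\bibitem{TP} A. Teel and L. Praly, Global stabilizability and observability imply semi-global stabilizability by output feedback, \emph{Systems Control Lett.} 22, 1994.
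\bibitem{Uspenskij} V. V. Uspenskij, A selection theorem for $C$-spaces, \emph{Topology Appl.} 85, 1998.
\end{thebibliography}
\end{document}
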